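# A Short Proof of the Optimal Allocation Theorems for Normal Discrimination and Logistic Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kao and McCabe studied how to divide a stratified sample between two normal populations with a common covariance matrix so as to minimize the asymptotic expected error regret, the prior being known or independently estimated. Their three allocation theorems are proved here directly from the model. For normal discrimination the problem reduces to Neyman allocation. For logistic regression, one identity and the Cauchy–Schwarz inequality give a single bound that covers all three of their cases. Equal sample sizes are exactly optimal for equal priors, and optimal in the limit as the dimension grows or the separation shrinks, other parameters being fixed. The bound also gives rates and replaces an incorrect step in the technical report version of their proof.

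KEY WORDS: Balanced design; Case-control sampling; Harmonic mean; Neyman allocation.

## 1 INTRODUCTION

Let populations $H_0$ and $H_1$ have prior probabilities $\pi_0,\pi_1>0$ and $k$-variate normal densities $f_0,f_1$, with means $\mu_0\ne\mu_1$ and a common nonsingular covariance matrix $\Sigma$. Write $\lambda=\log(\pi_1/\pi_0)$, and let $\Delta$ be the Mahalanobis distance between the means. The Bayes rule chooses $H_1$ when

$$L(x)=\lambda+\tfrac12(x-\mu_0)'\Sigma^{-1}(x-\mu_0)-\tfrac12(x-\mu_1)'\Sigma^{-1}(x-\mu_1) \tag{1.1}$$

is positive.

The affine function $L$ is estimated from independent samples of sizes $n_1=np+O(1)$ from $H_1$ and $n_0=n-n_1$ from $H_0$. The allocation $p\in(0,1)$ is to be chosen. If $\pi_1$ is unknown, $\hat\lambda$ is the empirical log odds in an independent Bernoulli sample of size $N$, with $n/N\to R<\infty$. If $\pi_1$ is known, put $\hat\lambda=\lambda$ and $R=0$.

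*Normal discrimination* substitutes $\hat\lambda$, the sample means and the pooled maximum likelihood covariance matrix into (1.1). *Logistic regression* maximizes the logistic likelihood of the labels and then adds $\hat\lambda-\log(n_1/n_0)$ to the intercept.

Anderson (1972) conjectured that balanced samples are preferable for logistic regression. Kao and McCabe (1991) examined this using the error regret of Efron (1975). They found the optimal allocation for normal discrimination and, for each method, conditions under which it is $1/2$. These results are Theorems 3.1–3.3 below. Their $\pi^*$ is our $p$, and all references to their text are to the 1990 technical report.

Theirs is the only proof I know. It starts from two limiting covariance matrices, whose derivation is referred to Kao (1982), and treats the conditions one at a time. For logistic regression, the argument for large $k$ rests on a derivative calculation that is not displayed, and the argument for equal priors contains a false step (Section 4). That step can be repaired with the theorem of Hahn and Then (2009) that the asymptotic variance of Bennett's (1976) estimator is convex in the allocation. Their proof requires two differentiations in the allocation and a separate positivity lemma.

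The proof below uses none of these results. For normal discrimination no covariance matrix of the coefficients is computed, because the law of the pooled covariance estimator does not depend on the allocation. For logistic regression the idea is to use $1/\{p(1-p)\}$ as the variable. It enters the information weight as an additive shift in a denominator, and all three cases then follow from one inequality.

## 2 PRELIMINARY THEOREMS

Both methods are affine equivariant. Following Efron (1975), we may therefore take $\Sigma=I$ and $\mu_1=-\mu_0=(\Delta/2)e_1$, where $e_1$ is the first coordinate vector. Then $L(x)=\lambda+\Delta x_1$. Throughout,

$$q=1-p,\qquad \varepsilon=p-q,\qquad r=\frac1{pq},\qquad t=-\frac\lambda\Delta,$$

so that $r-4=r\varepsilon^2$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

Suppose the coefficients of an estimator $\hat L$ are asymptotically normal at rate $\sqrt n$, with covariance matrix $(v_{ij})_{i,j=0}^k$. Let $v(x)$ be the variance of the limit law of $\sqrt n\{\hat L(x)-L(x)\}$. Let $B=(t,Z_2,\dots,Z_k)'$, with independent standard normal $Z_j$, be a random point of the Bayes boundary. The *asymptotic expected error regret*, or simply the regret, is

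$$\frac{\pi_1\varphi(t-\Delta/2)}{2\Delta n}\,Ev(B). \tag{2.1}$$

Since $Ev(B)=v_{00}+2tv_{01}+t^2v_{11}+v_{22}+\dots+v_{kk}$, this is exactly definition (3.2) of Kao and McCabe.

The definition comes from Efron's expansion, which can be seen as follows. Given $x_2,\dots,x_k$, cutting $x_1$ at $\tau$ has error $\rho(\tau)=\pi_1\Phi(\tau-\Delta/2)+\pi_0\Phi(-\tau-\Delta/2)$. Here $\rho'(t)=0$, $\rho''(t)=\Delta\pi_1\varphi(t-\Delta/2)$, and $\rho'''$ is bounded. The fitted rule cuts at $t-\hat L(t,x_2,\dots,x_k)/\{\Delta+o_P(1)\}$. By Taylor's theorem, $n$ times the excess error converges in law to a variable whose mean is $n$ times (2.1). A multiclass form of such boundary averages appears in Setoudehtazangi and McLachlan (2026).

It remains to find how $Ev(B)$ depends on $p$.

**Theorem 2.1.** For normal discrimination, $Ev(B)=h(p)+C$, where $C\ge0$ does not depend on $p$ and

$$h(p)=\frac{a_1}{p}+\frac{a_0}{q},\qquad a_1=\Big(\frac\Delta2+\frac\lambda\Delta\Big)^2+k-1,\qquad a_0=\Big(\frac\Delta2-\frac\lambda\Delta\Big)^2+k-1 .$$

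*Proof.* The delta method applied to (1.1) shows that, up to $o_P(n^{-1/2})$, the error $\hat L(x)-L(x)$ equals

$$(x-\mu_1)'(\hat\mu_1-\mu_1)-(x-\mu_0)'(\hat\mu_0-\mu_0)-\Delta e_1'(\hat\Sigma-I)x+(\hat\lambda-\lambda).$$

The four terms are independent and asymptotically normal. The laws of the last two do not involve $p$, since $n\hat\Sigma$ is Wishart with $n-2$ degrees of freedom for every allocation. The first two contribute $|x-\mu_1|^2/p+|x-\mu_0|^2/q$ to $v(x)$, and $E|B-\mu_i|^2=a_i$. ∎

For logistic regression define

$$w=\frac{pq\,f_0f_1}{pf_1+qf_0},\qquad M_j=\int x_1^{\,j}\,w(x)\,dx\quad(j=0,1,2).$$

The next proof is the case-control score calculation of Prentice and Pyke (1979), combined with the concavity argument described by Hjort and Pollard (1993).

**Theorem 2.2.** For logistic regression, $Ev(B)=g(p)+R/(\pi_0\pi_1)$, where

$$g(p)=\frac{M_2-2tM_1+t^2M_0}{M_0M_2-M_1^2}+\frac{k-1}{M_0}-r. \tag{2.2}$$

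*Proof.* Put $z=(1,x')'$ and $J=\int zz'w\,dx$, a positive definite matrix with first column $c=\int zw\,dx$. The function $\eta=pf_1/(pf_1+qf_0)$ is logistic with coefficient vector $\theta=(\log(p/q),\Delta e_1')'$, and

$$pf_1(1-\eta)=qf_0\,\eta=w .$$

Let $\ell$ be the logistic log likelihood and $S$ its gradient at $\theta$. An observation from $H_1$ contributes $(1-\eta)z$ to $S$, with mean $c/p$. One from $H_0$ contributes $-\eta z$, with mean $-c/q$. Thus $ES=O(1)$, and $S/\sqrt n$ is asymptotically centered normal with covariance

$$\int(1-\eta)zz'w\,dx-\frac{cc'}p+\int\eta\, zz'w\,dx-\frac{cc'}q=J-r\,cc'.$$

The Hessian of $-\ell/n$ at $\theta$ tends in probability to $\int\eta(1-\eta)zz'(pf_1+qf_0)\,dx=J$. The third derivatives of $\ell$ are bounded by $\sum_i|z_i|^3=O_P(n)$. Hence, uniformly for bounded $s$,

$$\ell(\theta+s/\sqrt n)-\ell(\theta)=s'S/\sqrt n-\tfrac12s'Js+o_P(1).$$

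The quadratic is largest at $s_n=J^{-1}S/\sqrt n=O_P(1)$. With probability tending to one, the left side is smaller on a sphere of any fixed radius about $s_n$ than at $s_n$, so by concavity its maximum lies inside that sphere. Therefore $\sqrt n(\hat\theta-\theta)=s_n+o_P(1)$.

Since $J^{-1}c=(1,0,\dots,0)'$, and the independent intercept adjustment has asymptotic variance $R/(\pi_0\pi_1)$,

$$v(x)=z'J^{-1}z-r+R/(\pi_0\pi_1).$$

Finally, $w$ is a function of $x_1$ times $\varphi(x_2)\cdots\varphi(x_k)$. So $J$ is block diagonal, with blocks $\begin{pmatrix}M_0&M_1\\M_1&M_2\end{pmatrix}$ and $M_0I_{k-1}$. Averaging over $B$ gives (2.2). ∎

## 3 MINIMIZATION OF THE REGRET

An allocation is optimal when it minimizes $h$, or $g$, on $(0,1)$. In each limit below, one of $k$ and $\Delta$ varies while the other and $\pi_1$ stay fixed. We call $p=1/2$ *optimal in the limit* if optimal allocations eventually exist, they all tend to $1/2$, and the ratio of the regret at $1/2$ to the least regret tends to one. The constants added to $h$ and $g$ in Section 2 are nonnegative, so the ratio need only be checked for $h$ and $g$.

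### 3.1 Normal Discrimination

Minimizing $h$ is the allocation problem of Neyman (1934). We have

$$h(p)=(\sqrt{a_1}+\sqrt{a_0})^2+r\,(q\sqrt{a_1}-p\sqrt{a_0})^2 .$$

If $k=1$ and $\lambda=\pm\Delta^2/2$, exactly one $a_i$ vanishes and there is no minimizer in $(0,1)$. Kao and McCabe also exclude this case. Otherwise the unique minimizer is

$$p_N=\frac{\sqrt{a_1}}{\sqrt{a_1}+\sqrt{a_0}} . \tag{3.1}$$

**Theorem 3.1.** For normal discrimination, $p=1/2$ is optimal in each of the limits (a) $k\to\infty$, (b) $\Delta\to\infty$ and (c) $\Delta\to0$. It is the unique optimal allocation when (d) $\pi_1=1/2$.

*Proof.* The excluded case does not arise in (d), and eventually does not arise in (a)–(c). Since $a_1-a_0=2\lambda$,

$$|2p_N-1|=\frac{2|\lambda|}{(\sqrt{a_1}+\sqrt{a_0})^2}\le\frac{|\lambda|}{k-1+\Delta^2/4+\lambda^2/\Delta^2}.$$

The bound is zero if $\lambda=0$, and otherwise tends to zero in all three limits. Also $h(1/2)/h(p_N)=1+(2p_N-1)^2$. ∎

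**Theorem 3.2.** Suppose $\pi_1\ne1/2$ and, if $k=1$, that $\lambda\ne\pm\Delta^2/2$. With $a=\Delta^2/4+\lambda^2/\Delta^2+\lambda+k-1$, the optimal allocation for normal discrimination is

$$\frac{a-\sqrt{a(a-2\lambda)}}{2\lambda}.$$

*Proof.* Here $a_1=a$ and $a_0=a-2\lambda$. Multiply the numerator and denominator of (3.1) by $\sqrt{a_1}-\sqrt{a_0}$. ∎

### 3.2 Logistic Regression

Because $(pf_1+qf_0)(qf_1+pf_0)=f_0f_1+pq(f_1-f_0)^2$, the weight can be written as

$$w=\frac{qf_1+pf_0}{r+D},\qquad D=\frac{(f_1-f_0)^2}{f_0f_1}=2\cosh(\Delta x_1)-2. \tag{3.2}$$

The function $D$ is even and free of $p$. The numerator of $w$ is $\{1-\varepsilon\tanh(\Delta x_1/2)\}$ times the symmetric density $(f_0+f_1)/2$. Let $U$ be the first coordinate of a vector with that density, and evaluate $D$ at $U$. Odd terms integrate to zero, so

$$M_0=E\frac1{r+D},\qquad M_2=E\frac{U^2}{r+D},\qquad M_1=-\varepsilon\,E\frac{U\tanh(\Delta U/2)}{r+D}. \tag{3.3}$$

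Since $U$ is an equal mixture of $N(\pm\Delta/2,1)$, we have $EU^2=1+\Delta^2/4$ and $ED=e^{\Delta^2}-1$.

**Theorem 3.3.** For all $k\ge1$, $\Delta>0$, $0<\pi_1<1$ and $p\in(0,1)$ with $p\neq1/2$,

$$g(p)-g(1/2)>r\big(K\varepsilon^2-e^{\Delta^2}|\lambda\varepsilon|\big),\qquad K=k-1+\frac{\lambda^2}{\Delta^2(1+\Delta^2/4)}. \tag{3.4}$$

Consequently, for logistic regression, $p=1/2$ is optimal in each of the limits (a) $k\to\infty$ and (b) $\Delta\to0$. It is the unique optimal allocation when (c) $\pi_1=1/2$.

*Proof.* The first numerator in (2.2) is $\int(x_1-t)^2w\,dx>0$. Deleting $M_1^2$ from its denominator therefore gives

$$g(p)\ge G(r)-\frac{2tM_1}{M_0M_2},\qquad G(r)=\frac k{M_0}+\frac{t^2}{M_2}-r. \tag{3.5}$$

By (3.3), $G$ depends on $p$ only through $r\ge4$, and $g(1/2)=G(4)$.

For $j=0$ and $j=2$, the Cauchy–Schwarz inequality gives

$$\frac{d}{dr}\,\frac1{M_j}=\frac{E\{U^j(r+D)^{-2}\}}{[E\{U^j(r+D)^{-1}\}]^2}>\frac1{EU^j}. \tag{3.6}$$

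The inequality is strict because $D$ has a continuous distribution. Thus $G'>k+t^2/EU^2-1=K$, and

$$G(r)-G(4)>K(r-4)=Kr\varepsilon^2 .$$

For the remaining term in (3.5), $|\tanh u|\le|u|$ gives $|2tM_1|\le|\lambda\varepsilon|M_2$, and Jensen's inequality gives $1/M_0\le r+ED\le re^{\Delta^2}$. This proves (3.4).

If $\lambda=0$, (3.4) shows that $g(p)>g(1/2)$ for all $p\ne1/2$, whatever $k$ and $\Delta$. This is (c), and it settles (a) and (b) for equal priors.

If $\lambda\ne0$, every $p$ with $g(p)\le g(1/2)$ satisfies

$$|2p-1|\le|\lambda|e^{\Delta^2}/K. \tag{3.7}$$

The right side is $O(1/k)$ in (a) and $O(\Delta^2)$ in (b). Once it is below one, (3.7) defines a compact subinterval of $(0,1)$, on which the continuous function $g$ attains its global minimum. So optimal allocations eventually exist and tend to $1/2$. At such an allocation, (3.4) gives $0\le g(1/2)-g(p)\le re^{\Delta^2}|\lambda\varepsilon|\to0$. Meanwhile $M_j\le EU^j/4$ for $j=0,2$ gives $g(1/2)\ge4K\to\infty$. Hence the ratio tends to one. ∎

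Inequality (3.6) is a differential form of the classical superadditivity of the harmonic mean. The role of (3.2) is to make it applicable.

## 4 TWO COMPUTATIONS

Nothing in this section is needed for Theorems 3.1–3.3.

The first computation concerns the original proof of Theorem 3.3(c). With $A_j=rM_j$, that proof asserts that $A_2/(A_0A_2-A_1^2)$ is smallest at $p=1/2$. As $p\to0$, the function $rw$ is dominated by $f_0+f_1$ and tends to $f_1$, so the ratio tends to $1+\Delta^2/4$. At $p=1/2$ we have $rw\le\sqrt{f_0f_1}$, so the ratio is $1/A_0\ge e^{\Delta^2/8}$. The assertion fails at $\Delta=4$, since $5<e^2$.

The second concerns their conjecture, based on numerical work, that the logistic optimum also tends to $1/2$ as $\Delta\to\infty$. Below, $\pi$ without a subscript is the usual constant.

**Theorem 4.1.** Fix $k$ and $\pi_1\ne1/2$. No sequence of optimal allocations for logistic regression tends to $1/2$ as $\Delta\to\infty$.

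*Proof.* If $m$ and $\sigma^2$ are the mean and variance of $x_1$ under the density $w/M_0$, then (2.2) reads

$$g(p)=\frac{k+(t-m)^2/\sigma^2}{M_0}-r.$$

Put $\gamma=\log(p/q)$ and $y=\Delta x_1+\gamma$. The marginal of $w$ in $x_1$ is

$$\frac{\sqrt{pq}\;e^{-\Delta^2/8}\,\varphi\{(y-\gamma)/\Delta\}}{2\cosh(y/2)} .$$

The density $1/\{2\pi\cosh(y/2)\}$ has mean $0$ and variance $\pi^2$. By dominated convergence, locally uniformly in $\gamma$,

$$M_0\sim\pi\varphi(0)\sqrt{pq}\;e^{-\Delta^2/8}/\Delta\to0,\qquad (t-m)^2/\sigma^2\to(\gamma-\lambda)^2/\pi^2 .$$

Hence, again locally uniformly,

$$\frac{g(p)}{g(1/2)}\to\cosh(\gamma/2)\,\frac{k\pi^2+(\gamma-\lambda)^2}{k\pi^2+\lambda^2}.$$

At $\gamma=0$ the limit has value one and nonzero derivative. So some fixed allocation has a limiting ratio below one, whereas allocations tending to $1/2$ have limiting ratio one. ∎

## 5 CONCLUSIONS

For normal discrimination, outside the excluded univariate case, each optimal sample size is proportional to the root mean square distance from that population's mean to the random boundary point $B$. For logistic regression, (3.4) bounds the effect of imbalance by a quadratic cost and a linear gain. The gain vanishes for equal priors, and the coefficient of the cost diverges as $k\to\infty$ or, for unequal priors, as $\Delta\to0$. With unequal priors and $\Delta\to\infty$ the two methods differ: balance is optimal in the limit for normal discrimination but not for logistic regression.

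All of these statements concern the criterion (2.1), in which $n\to\infty$ before any limit in $k$ or $\Delta$ is taken.
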